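# The cost of tuning a Boolean relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract** The Boolean relaxation of Pilanci, Wainwright and El Ghaoui certifies global optimality for cardinality-constrained least squares whenever its solution is integral. Whether this happens depends on a ridge parameter $\rho$, and we study this dependence in the worst case. For every dimension $d$ and cardinality $k<d$, we construct a single data set on which each of the $\binom dk$ supports is the unique, certified optimum for some $\rho\in[1,2]$. The parameters at which the relaxation is exact then form at least $\binom dk$ separate intervals, which is the maximum up to a polynomial factor. At level $t$ of the Lasserre hierarchy, with $k\ge 2t+3$, there can still be $2^{k-2t-2}$ intervals. Deciding whether some $\rho\in[1,2]$ makes the relaxation exact is NP-complete. It is NP-hard even to distinguish this case from one in which level $\lfloor k/3\rfloor$ is off by an exponential factor for all $\rho\le 2^d$. Our designs are badly conditioned. Under a restricted eigenvalue condition, by contrast, a short grid search finds every certified support whose coefficients have comparable sizes.

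**Keywords** Sparsity · Convex relaxation · Regularization path · Lasserre hierarchy · Computational complexity

**Mathematics Subject Classification** 90C09 · 90C22 · 90C31 · 68Q17

## 1 Introduction

Fitting a linear model with at most $k$ non-zero coefficients is intractable in general [7,14], so it is usually approached through convex surrogates. Pilanci, Wainwright and El Ghaoui [15] observed that a ridge term $\frac\rho2\|w\|_2^2$ turns the problem into the minimization of a convex function over Boolean vectors. Relaxing these vectors to the unit cube gives a lower bound, and an integral solution proves its own optimality. Stronger relaxations have since been proposed (e.g., [2,5,6]).

The certificate refers to one value of $\rho$. The analysis of Gaussian designs in [15] takes $\rho=\sqrt n$, and experiments of Dong [6] indicate that the success rate is sensitive to this choice. In practice the parameter is tuned [4]. For generic data the relaxation is exact once $\rho$ is very large, but it then merely selects the columns most correlated with the response. A natural strengthening of [15] would therefore be a procedure that finds a certifying $\rho$ in a prescribed range whenever there is one.

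This paper shows that no efficient procedure of this kind exists unless P = NP. The underlying reason is that exactness is far from a threshold phenomenon. As $\rho$ crosses $[1,2]$, the relaxation can certify *every* support of size $k$ in turn, and lose exactness between any two of them. The authors of [15] also ask how much is gained at higher levels of a relaxation hierarchy. We show that both the exponential fragmentation and the hardness persist through linearly many Lasserre levels.

The closest earlier results concern regularization paths of convex estimators. Gärtner, Jaggi and Maria [8] found exponentially long paths for the support vector machine, and Mairal and Yu [13] did so for the Lasso. Our Lemma 1 is a construction of the same type. Those results count the pieces of a convex path, with no claim that a piece solves a combinatorial problem. Indeed, apart from ties, only one support of each size on a Lasso path can be a best subset. On our path, every support is a certified global optimum.

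Sharma [17] recently showed that tuning the Lasso against a validation set is NP-complete, by letting the path enumerate candidate solutions. We use the same enumeration idea. In our setting there is no validation set with which to test the candidates, so the test must be built into the design without disturbing the path. This is also what produces the exponential gap and the extension to higher levels. We are not aware of earlier lower bounds on the number of intervals of exactness, or on the complexity of finding one.

Section 2 sets up the relaxations. Section 3 describes the sets on which they are exact, and Sect. 4 treats the complexity of tuning. Section 5 lists some open questions. The proofs of Theorems 1–3 appear in the Appendix.

## 2 Exactness as a function of the ridge parameter

Given $X\in\mathbb R^{n\times d}$, $y\in\mathbb R^n$ and $1\le k<d$, consider the family of problems

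$$P^*(\rho):=\min_{\|w\|_0\le k}F_\rho(w),\qquad F_\rho(w):=\tfrac12\|y-Xw\|^2+\tfrac\rho2\|w\|^2,\qquad\rho>0.\tag{1}$$

Unmarked norms are Euclidean or spectral. We write $F_0:=\frac12\|y\|^2$ for the objective value at $w=0$.

### 2.1 The interval relaxation

Let $U:=\{u\in[0,1]^d:\sum_ju_j\le k\}$. The interval relaxation of [15] is

$$P_{\rm IR}(\rho):=\min_{u\in U}G_\rho(u),\qquad G_\rho(u):=\tfrac12y^T\big(I+\rho^{-1}X\,{\rm diag}(u)X^T\big)^{-1}y.\tag{2}$$

The function $G_\rho$ is convex and non-increasing in each coordinate. Its minimum over indicator vectors $1_S$ with $|S|=k$ equals $P^*(\rho)$. An equivalent form of the relaxation [18] is

$$P_{\rm IR}(\rho)=\min_w\Big\{\tfrac12\|y-Xw\|^2+\tfrac\rho2\Omega(w)\Big\},\qquad\Omega(w):=\min_{u\in U}\sum_j\frac{w_j^2}{u_j},\tag{3}$$

with $0/0=0$. Here $\Omega$ is the squared $k$-support norm [1], which equals $\|w\|^2$ on $k$-sparse vectors.

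For a set $S$ of size $k$, let $\widehat w$ be the *ridge fit* on $S$, meaning the minimizer of $F_\rho$ over vectors supported in $S$. Set $r:=X^T(y-X\widehat w)$. Then

$$r_i=\rho\widehat w_i\quad(i\in S),\qquad\partial_jG_\rho(1_S)=-\frac{r_j^2}{2\rho}\quad(1\le j\le d).\tag{4}$$

Hence $1_S$ solves (2) if and only if

$$\min_{i\in S}|r_i|\ \ge\ \max_{j\notin S}|r_j|.\tag{5}$$

Up to the treatment of ties, this is Corollary 2 of [15]. When (5) holds, we call $S$ *certified* at $\rho$, and in that case $\widehat w$ solves both (1) and (3). When the inequality is strict, we call $S$ *strictly certified*, and $1_S$ is then the unique solution of (2).

Our object of study is the *exactness set*

$$E:=\{\rho>0:P_{\rm IR}(\rho)=P^*(\rho)\}=\bigcup_{|S|=k}E_S,$$

where $E_S$ is the set of parameters at which $S$ is certified. Each $E_S$ is closed in $(0,\infty)$.

*Example 1 (Orthonormal design)* Let $c_1\ge c_2\ge\cdots$ be the sorted absolute entries of $X^Ty$, and suppose that $c_k>c_{k+1}$. If $X^TX=I$, then (5) shows that $\rho\in E$ exactly when $\rho\ge c_{k+1}/(c_k-c_{k+1})$. For a general design, $r\to X^Ty$ as $\rho\to\infty$, so $E$ still contains a half-line.

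### 2.2 Higher-order relaxations

Problem (1) is a polynomial program in $(u,w)$, to which the Lasserre hierarchy [11] applies. For $t\ge1$, let $P_t(\rho)$ be the infimum of $\widetilde{\mathbb E}[F_\rho(w)]$ over linear functionals $\widetilde{\mathbb E}$ on polynomials of degree at most $2t$ that satisfy $\widetilde{\mathbb E}[1]=1$ and

$$\widetilde{\mathbb E}[f^2]\ge0,\qquad\widetilde{\mathbb E}\Big[\big(k-\textstyle\sum_ju_j\big)f^2\Big]\ge0,\qquad\widetilde{\mathbb E}[(u_j^2-u_j)f]=\widetilde{\mathbb E}[w_j(1-u_j)f]=0\tag{6}$$

whenever the degrees permit.

These conditions imply that $\widetilde{\mathbb E}[u]\in U$. By Cauchy–Schwarz, they also give $\widetilde{\mathbb E}[w_j]^2\le\widetilde{\mathbb E}[u_j]\,\widetilde{\mathbb E}[w_j^2]$. In view of (3),

$$P_{\rm IR}\le P_1\le P_2\le\cdots\le P^*.$$

We write $E_t:=\{\rho>0:P_t(\rho)=P^*(\rho)\}$, so that $E\subseteq E_t$.

## 3 Structure of the exactness set

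Example 1 might suggest that $E$ is always a half-line, whose endpoint could be found by bisection. The first result shows how badly this can fail.

**Theorem 1 (Every support is certified)** *Let $1\le k<d$.*

(a) *There are $X\in\mathbb Q^{(d+1)\times d}$ and $y\in\mathbb Q^{d+1}$, with entries of $O(d)$ bits, such that every set $S$ of size $k$ is strictly certified at*
$$\rho=1+\sum_{j\in S}8^{-j}.$$
*For this instance, $E$ has at least $\binom dk$ connected components.*

(b) *For every instance with parameters $(d,k)$, the set $E$ has at most $2k^2(d-k)\binom dk$ components.*

Part (a) also describes the unrelaxed problem: changing the ridge parameter by less than 15% can move the best subset through all $\binom dk$ possibilities.

Since $E_t$ grows with $t$, one might hope that a few levels of the hierarchy would fill the gaps between the intervals. In general they do not.

**Theorem 2 (Higher levels)** *Given integers $t\ge1$, $b\ge1$ and $B\ge2$, set $k=b+2t+2$ and $d=Bb+4t+4$. There are an instance with these parameters and points*
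$$1\le\rho_1'<\rho_1<\rho_2'<\rho_2<\cdots<\rho'_{B^b}<\rho_{B^b}\le2$$
*such that some support is strictly certified at each $\rho_i$, whereas $P_t(\rho_i')<P^*(\rho_i')$ for each $i$. In particular, each of $E,E_1,\dots,E_t$ has at least $B^b$ components.*

The choice $B=2$ gives $d=2k$ and $2^{k-2t-2}$ components. The count thus remains exponential for $t\le ck$, for any fixed $c<1/2$.

## 4 Complexity of tuning

### 4.1 Hardness for general designs

Having many components does not by itself make a set hard to find. The next result shows that $E$ is hard to find, even if all that is required is to tell an exact relaxation from a nearly vacuous one.

**Theorem 3** *Given rational $(X,y)$ and an integer $k\ge3$, it is NP-hard to distinguish the following two cases.*

(a) *Some support is strictly certified at some $\rho\in[1,2]$. Moreover, $P^*(\rho)\le2^{-d}F_0$ for all $0<\rho\le2^d$.*

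(b) *For all $0<\rho\le2^d$,*
$$P_{\rm IR}(\rho)\le P_{\lfloor k/3\rfloor}(\rho)\le2^{-d}F_0\qquad\text{and}\qquad P^*(\rho)\ge(1-2^{-d})F_0.$$

*Under the exponential time hypothesis, no algorithm distinguishes them in time $f(k)N^{o(k)}$, where $N$ is the input length and $f$ is any function.*

All of these values lie in $[0,F_0]$, so the gap in case (b) is nearly as large as possible.

The theorem also limits rounding schemes, such as the one in Sect. 3.2 of [15]. Suppose we are promised case (a), so that a single convex program would return an optimal support if only its parameter were known. It is still NP-hard to find a $k$-sparse vector with $F_1(w)<(1-2^{-d})F_0$, because no such vector exists in case (b).

**Corollary 1** *Deciding whether $E\cap[1,2]\neq\emptyset$ is NP-complete. Approximating $\inf E$ within a factor $2^{d-2}$ is NP-hard. Both hardness statements also hold for $E_t$ with $1\le t\le k/3$.*

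*Proof* Each of these sets meets $[1,2]$ in case (a) of Theorem 3 and avoids $(0,2^d]$ in case (b).

For membership in NP, take $S$ as the witness. After squaring and clearing denominators, (5) is a system of polynomial inequalities in the single variable $\rho$. Its solvability on $[1,2]$ can be decided in polynomial time [3]. □

The same argument shows that tuning can be done in time $\binom dkN^{O(1)}$ by enumerating supports. Under the exponential time hypothesis, Theorem 3 shows that the linear growth of the exponent in $k$ cannot be avoided.

### 4.2 Sufficient conditions for grid search

Fix $\tau\ge\sqrt k$. Let $\mathcal C$ be the set of vectors $h$ such that $\|h_{S^c}\|_1\le\tau\|h_S\|$ for some $S$ of size $k$. Define the restricted condition number

$$\kappa:=\frac{\max\{\|Xh\|:\|h\|=1,\ \|h\|_0\le k\}}{\min\{\|Xh\|:\|h\|=1,\ h\in\mathcal C\}}.$$

**Theorem 4** *Suppose that $\kappa<\infty$. Let $S$ be certified at $\rho^*$, with a ridge fit $w^*$ satisfying $0<\|w^*\|\le\tau\min_{i\in S}|w_i^*|$. Then, whenever*
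$$\rho^*\le\rho\le\Big(1+\frac1{3\kappa\tau}\Big)\rho^*,$$
*the set $S$ indexes the $k$ largest absolute entries of every solution of (3).*

Consequently, a geometric grid of $1+\lceil4\kappa\tau\log(\rho_{\max}/\rho_{\min})\rceil$ points finds all such supports certified in $[\rho_{\min},\rho_{\max}]$. This number also bounds how many there are.

For a standard Gaussian design with $n\gtrsim\tau^2\log d$, we have $\kappa=O(1)$ with high probability, by the restricted eigenvalue bound of [16] and the usual upper bound on sparse singular values. This sample size has the same form as in Theorem 2 of [15], and the conclusion holds simultaneously for all responses $y$.

*Proof* Let $w$ solve (3) at $\rho$, and put $h=w-w^*$ and $w_{\min}=\min_{i\in S}|w_i^*|$.

We first claim that $\Omega(w)\le\Omega(w^*)=\|w^*\|^2$. For $\rho>\rho^*$, this follows by adding the two optimality inequalities. For $\rho=\rho^*$, it holds because all solutions have the same fitted values.

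Define a vector $a$ by $a_S=w_S^*$ and $a_j=w_{\min}\,{\rm sign}(w_j)$ for $j\notin S$. Summing the inequalities $w_j^2/u_j\ge2a_jw_j-a_j^2u_j$ gives

$$\Omega(w)\ge\|w^*\|^2+2\langle w^*_S,h_S\rangle+2w_{\min}\|h_{S^c}\|_1.$$

Together with the claim, this shows that $h\in\mathcal C$.

Next, $X^T(y-Xw)$ is a subgradient of $\frac\rho2\Omega$ at $w$. Since $\Omega$ is homogeneous of degree two, $X^T(y-Xw^*)$ is a subgradient of the same function at $(\rho^*/\rho)w^*$. Monotonicity of subgradients yields

$$\big\langle Xh,\ Xh+(1-\rho^*/\rho)Xw^*\big\rangle\le0.$$

Thus $\|Xh\|\le\|Xw^*\|/(3\kappa\tau)$. It follows that $\|h\|\le\|w^*\|/(3\tau)\le w_{\min}/3$, which proves the theorem. □

## 5 Discussion

The optimality certificate of [15] is easy to check at a given ridge parameter. We have shown that the parameters at which it exists can form essentially as many intervals as there are supports, and that locating one of them is NP-hard. Exponential fragmentation and hardness both survive linearly many Lasserre levels.

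These are worst-case statements for least squares, and our examples use exponentially separated scales. By Theorem 4, exponentially many certified supports in $[1,2]$ require either an exponentially large restricted condition number or very unequal coefficients.

We do not know whether the dependence on $\tau$ in that count can be removed for well-conditioned designs. It also remains open what happens at levels $t\ge k/2$, and for the logistic and hinge losses.

## 6 Appendix: Proofs

All three constructions share a common core, which we describe first.

### 6.1 The basic construction

Define $p,q\in\mathbb R^d$ and a lower triangular matrix $R\in\mathbb R^{d\times d}$ by

$$q_m=8^{-m},\qquad p_m=\tfrac128^{-2m},\qquad R_{mm}=8^{-2m-1},\qquad R_{mi}=8^{-m-i}\quad(i<m).$$

The entries of $R$, $p$ and $q$ are non-negative, and together they sum to less than one. For $v\in\{0,1\}^d$ and $\rho\in[1,2]$, put

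$$e(v,\rho):=Rv+p-(\rho-1)q,\qquad g(v,\rho):=R^Te(v,\rho).$$

Both vectors have norm at most one. Finally, set

$$\rho_v:=1+\langle q,v\rangle\in[1,2],\qquad\mu_j:=\tfrac138^{-4j-1}.$$

The first lemma implies that every vertex $v$ of the cube minimizes $\|Ru+p-(\rho_v-1)q\|^2$ over $u\in[0,1]^d$.

**Lemma 1** *For each $v\in\{0,1\}^d$, the vector $g=g(v,\rho_v)$ satisfies $\mu_j\le(1-2v_j)g_j\le3\mu_j$ for all $j$.*

*Proof* Direct substitution gives $e_m(v,\rho_v)=8^{-2m}\ell_m$, where

$$\ell_m=\tfrac12-v_m+\frac{v_m}8-\sum_{i>m}8^{m-i}v_i.$$

Thus $|\ell_m-(\frac12-v_m)|\le\frac17$, and in particular $|\ell_m|\le1$. Moreover,

$$g_j=8^{-4j-1}\Big(\ell_j+\sum_{m>j}8^{1-3(m-j)}\ell_m\Big).$$

The last sum has absolute value at most $\frac8{511}$. Since $\frac17+\frac8{511}<\frac16$, the claim follows. □

We now embed this family in a regression problem. Let $K\ge2k$ be an integer, write $s(w):=\frac1k\sum_jw_j$, and define the affine map

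$$T(w):=Rw+s(w)p-\Big[\frac{K^2}k\big(1-s(w)\big)-s(w)\Big]q.$$

Equivalently, $T(w)=Zw-z$, where

$$Z=R+\frac1k\Big(p+\big(\tfrac{K^2}k+1\big)q\Big)\mathbf 1^T,\qquad z=\frac{K^2}kq.$$

Both $\|Z\|$ and $\|z\|$ are at most $\Gamma:=K^2d$. Choose

$$\varepsilon:=\frac{\mu_d}{10\Gamma},\qquad\eta:=\varepsilon^2\Gamma,\qquad\text{so that}\quad\varepsilon,\eta<\frac1{100}\quad\text{and}\quad\eta^2\le\frac{\varepsilon^2\mu_d}{100}.\tag{7}$$

For a matrix $H$ with $d$ columns, to be specified later, take

$$X=\begin{bmatrix}(K/k)\mathbf 1^T\\ \varepsilon Z\\ H\end{bmatrix},\qquad y=\begin{bmatrix}K\\ \varepsilon z\\ 0\end{bmatrix}.$$

Then $K^2\le2F_0\le K^2+1$, and

$$2F_\rho(w)=K^2\big(1-s(w)\big)^2+\varepsilon^2\|T(w)\|^2+\|Hw\|^2+\rho\|w\|^2.\tag{8}$$

**Lemma 2** *Let $v=1_S$ with $|S|=k$ and $Hv=0$. For $\rho\in[1,2]$, put $\bar s:=K^2/(K^2+\rho k)\in[\frac12,1]$, and write the ridge fit on $S$ as $\widehat w=\bar sv+\Delta$. Then*

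$$\|\Delta\|\le\eta,\qquad\|H\Delta\|\le\eta,\qquad F_\rho(\bar sv)\le G_\rho(v)+\eta^2/2.\tag{9}$$

*In particular, $\widehat w_i\ge\frac14$ for all $i\in S$. Moreover, there are a scalar $\xi$ and a vector $\zeta$ with $\|\zeta\|\le\eta^2$ such that*

$$r=\xi\mathbf 1-\varepsilon^2\bar s\,g(v,\rho)-H^TH\Delta+\zeta.\tag{10}$$

*Proof* The choice of $\bar s$ gives $K^2(1-\bar s)/k=\rho\bar s$. This has two consequences. First, $T(\bar sv)=\bar s\,e(v,\rho)$. Second, at the point $\bar sv$, the gradients of the first and last terms of (8) cancel on $S$.

The gradient of $F_\rho$ at $\bar sv$, restricted to $S$, is therefore the restriction of $\varepsilon^2\bar sZ^Te(v,\rho)$. Its norm is at most $\eta$.

Let $Q=X^TX+\rho I$, so that $Q\succeq I+H^TH$. The normal equations on $S$ give

$$\|\Delta\|^2+\|H\Delta\|^2\le\Delta^TQ\Delta\le\eta\|\Delta\|.$$

Since $F_\rho(\bar sv)-F_\rho(\widehat w)=\frac12\Delta^TQ\Delta$ and $F_\rho(\widehat w)=G_\rho(v)$, all three bounds in (9) follow.

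Finally,

$$r=\frac{K^2}k\big(1-s(\widehat w)\big)\mathbf 1-\varepsilon^2Z^T\big(\bar s\,e(v,\rho)+Z\Delta\big)-H^TH\Delta.$$

The range of $Z^T-R^T$ is spanned by $\mathbf 1$. Hence (10) holds with $\zeta=-\varepsilon^2R^TZ\Delta$, whose norm is at most $\varepsilon^2\Gamma\eta=\eta^2$. □

### 6.2 Proof of Theorem 1

**Part (a).** Take $K=2k$ and omit $H$. All entries then have $O(d)$ bits.

Fix $v=1_S$ and $\rho=\rho_v$. For $i\in S$ and $j\notin S$, Lemmas 1 and 2 together with (7) give

$$0<\varepsilon^2\bar s(\mu_i+\mu_j)-2\eta^2\le r_i-r_j\le2\varepsilon^2+2\eta^2.$$

Since $r_i=\rho\widehat w_i\ge\frac14$, we obtain $0<r_j<r_i$. Thus $S$ is strictly certified at $\rho_v$.

It remains to separate the components. If $Xw=0$, then $s(w)=0$ and hence $Rw=0$, so $X$ has full column rank. Problem (3) therefore has a unique solution. For $\rho\in[1,2]$, Lemma 2 shows that the ridge fit on $S$ has support exactly $S$. Consequently, at most one support is certified at each such $\rho$.

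The finitely many closed sets $E_S\cap[1,2]$ are thus pairwise disjoint. An interval contained in their union meets only one of them, so the points $\rho_v$ lie in distinct components of $E$.

**Part (b).** Fix $S$. Each function $\det(X_S^TX_S+\rho I)\,r_j(\rho)$ is a polynomial of degree at most $k$. By (5), the set $E_S$ is defined by $k(d-k)$ weak polynomial inequalities of degree at most $2k$.

Every boundary point of $E_S$ in $(0,\infty)$ is a root of one of these polynomials that does not vanish identically. There are at most $2k^2(d-k)$ such points. Unless $E_S=(0,\infty)$, every component of $E_S$ contains one of them. Summing over $S$ completes the proof. □

### 6.3 Encoding linear equations

Partition the columns into $k$ non-empty blocks $J_1,\dots,J_k$. A *transversal* is a Boolean vector with exactly one non-zero entry in each block. Given an integer matrix $A$ with $d$ columns, a *solution* is a transversal $v$ with $Av=0$.

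Define $C\in\mathbb Q^{k\times d}$ by $(Cw)_l=\sum_{j\in J_l}w_j-s(w)$. If $w$ is supported within a transversal $v$, then

$$\|Cw\|=\|w-s(w)v\|.\tag{11}$$

Fix an integer $\alpha\ge\max\{1,\|A\|\}$, and apply the basic construction with

$$\delta=2^{-d},\qquad K=\frac{2k}\delta,\qquad L=\frac{2K}\delta,\qquad M=\frac{L^2\alpha^2}\eta,\qquad H=\begin{bmatrix}LA\\ MC\end{bmatrix}.\tag{12}$$

The rows $LA$ make non-solutions expensive. The much heavier rows $MC$ keep the coefficients of a solution so nearly equal that the rows $LA$ do not affect its certificate.

**Lemma 3** *The instance (12) has the following properties.*

(a) *If $v=1_S$ is a solution, then $S$ is strictly certified at $\rho=\rho_v$. Moreover, whenever $i\in S$ and $j\notin S$ lie in the same block,*
$$\frac{r_i^2-r_j^2}{2\rho}\ge\frac{\varepsilon^2\mu_j}{16}.$$

(b) *If $w$ is $k$-sparse and the indicator of its support is not a solution, then $F_\rho(w)\ge(1-\delta)F_0$ for all $\rho>0$.*

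*Proof* (a) We have $Hv=0$, so Lemma 2 applies. By (9) and (11), $\|\Delta-s(\Delta)v\|\le\eta/M$. Using $Av=0$ and (4), we deduce that

$$\|L^2A^TA\Delta\|\le\frac{L^2\alpha^2\eta}M=\eta^2,\qquad|r_i-r_{i'}|\le\frac{4\eta}M\le4\eta^2\quad(i,i'\in S).\tag{13}$$

The remaining part of $H^TH\Delta$ is $M^2C^TC\Delta$, which is constant on each block. For $i\in S$ and $j\notin S$ in the same block, (10) and Lemma 1 therefore yield

$$\tfrac12\varepsilon^2\mu_j\le\varepsilon^2\bar s(\mu_i+\mu_j)-4\eta^2\le r_i-r_j\le2\varepsilon^2+4\eta^2.\tag{14}$$

Since $r_i\ge\rho/4$, every entry of $r$ is positive. Combining (13) and (14),

$$\min_{i\in S}r_i-\max_{j\notin S}r_j\ge\tfrac12\varepsilon^2\mu_d-4\eta^2>0.$$

The stated inequality follows from (14) and $r_i+r_j\ge\rho/4$.

(b) Write $s=s(w)$. If $w$ vanishes on some block, then $|s|\le\|Cw\|$. Otherwise its support is a transversal $v$ with $Av\ne0$. Integrality gives $\|Av\|\ge1$, and so (11) implies $|s|\le\|Aw\|+\alpha\|Cw\|$.

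Since $M\ge L\alpha$, both cases give $L^2s^2\le2\|Hw\|^2$. By (8),

$$2F_\rho(w)\ge K^2(1-s)^2+\tfrac12L^2s^2\ge\frac{K^2}{1+\delta^2/2}\ge(1-\delta)(K^2+1).$$

This proves (b). □

To keep the relaxations small when there is no solution, we use the following result of Grigoriev [9] and Laurent [12].

**Fact** *For $t\ge1$, there is a linear functional $\widetilde{\mathbb E}$ on polynomials of degree at most $2t$ in $\sigma_1,\dots,\sigma_{2t+1}$ such that $\widetilde{\mathbb E}[1]=1$ and $\widetilde{\mathbb E}[(\sum_i\sigma_i)^2]=0$, and such that $\widetilde{\mathbb E}[f^2]\ge0$ and $\widetilde{\mathbb E}[(\sigma_i^2-1)f]=0$ whenever the degrees permit.*

Start from a *base system* $A_0x=a$ with integer coefficients, where $x$ ranges over the transversals of $b$ blocks. Fix a transversal $x^\circ$ and a level $t$. Append a switch block with coordinates $(v_{\rm on},v_{\rm off})$, in this order. After it, append $2t+1$ parity blocks with coordinates $(v_i^+,v_i^-)$. Thus $k=b+2t+2$. Let $A$ be the matrix of the equations

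$$A_0x-v_{\rm on}\,a-v_{\rm off}\,A_0x^\circ=0,\qquad\sum_{i=1}^{2t+1}(v_i^+-v_i^-)-v_{\rm on}=0.\tag{15}$$

An odd number of signs can sum to one but not to zero. Hence every solution has $v_{\rm on}=1$, and a transversal $x$ extends to a solution exactly when $A_0x=a$.

Let $u(\sigma)$ be the vector with $x=x^\circ$, $(v_{\rm on},v_{\rm off})=(0,1)$ and $v_i^\pm=(1\pm\sigma_i)/2$. Each of its blocks sums identically to one. For any constant $c$, the substitution $u=u(\sigma)$, $w=c\,u(\sigma)$ turns the functional in the Fact into one that satisfies (6). Moreover,

$$s(u)=1,\qquad\widetilde{\mathbb E}\|u\|^2=k,\qquad\widetilde{\mathbb E}\|Hu\|^2=0.\tag{16}$$

**Lemma 4** *For the instance (12) built from (15), we have $P_t(\rho)\le\delta F_0$ for all $0<\rho\le1/\delta$. If a solution exists, then $P^*(\rho)\le\delta F_0$ in the same range.*

*Proof* Take $w=u(\sigma)$, so that $T(w)=Ru+p+q$. The map $f\mapsto(\widetilde{\mathbb E}\|f\|^2)^{1/2}$ is a seminorm on vectors of affine functions, and $\widetilde{\mathbb E}[u_j^2]\le1$. The triangle inequality therefore gives $\widetilde{\mathbb E}\|T(w)\|^2\le1$. By (8) and (16),

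$$2P_t(\rho)\le1+\rho k\le\delta K^2\le2\delta F_0.$$

If $v$ is a solution, the same calculation applies to $w=v$. □

### 6.4 Proof of Theorem 2

Take $b$ base blocks of size $B$, with $A_0=0$ and $a=0$. The instance then does not depend on $x^\circ$. Let $j=Bb+1$ be the index of $v_{\rm on}$.

For each of the $B^b$ base transversals $x$, choose a solution $v^1$ extending $x$. Also choose a transversal $v^0$ extending $x$ with $(v_{\rm on},v_{\rm off})=(0,1)$.

The map $v\mapsto\rho_v$ is strictly increasing in the lexicographic order. Thus $\rho_{v^0}<\rho_{v^1}$, and the pairs belonging to different $x$ do not interleave. Lemma 3(a) gives a strict certificate at $\rho_{v^1}$. It remains to prove that $P_t(\rho)<P^*(\rho)$ at $\rho=\rho_{v^0}$.

Let $F'_\rho$ and $G'_\rho$ denote the objectives obtained by replacing $A$ with zero, keeping all constants unchanged. Then $F'_\rho\le F_\rho$, and $v^0$ is a solution of the modified instance.

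*(1) Lower bound for true solutions.* Let $v$ be any solution of (15). Apply the gradient inequality for $G'_\rho$ at $v^0$, using (4) and Lemma 3(a). Each block in which $v$ differs from $v^0$ contributes a non-negative amount. The switch block is one of these blocks, so

$$G_\rho(v)\ge G'_\rho(v)\ge G'_\rho(v^0)+\frac{\varepsilon^2\mu_j}{16}=G'_\rho(v^0)+\frac{\varepsilon^28^{-4j}}{384}.\tag{17}$$

*(2) Upper bound for level $t$.* Take $x^\circ=x$ and $w=\bar s\,u(\sigma)$. Then $T(w)=\bar s\,\big(e(v^0,\rho)+R(u-v^0)\big)$. With $g=g(v^0,\rho)$, equations (8) and (16) give

$$\widetilde{\mathbb E}[F_\rho(w)]-F'_\rho(\bar sv^0)=\varepsilon^2\bar s^2\Big(\big\langle g,\widetilde{\mathbb E}[u]-v^0\big\rangle+\tfrac12\widetilde{\mathbb E}\|R(u-v^0)\|^2\Big).$$

The vector $u-v^0$ vanishes in all coordinates below $j+2$, and $\widetilde{\mathbb E}[(u_l-v_l^0)^2]\le1$ for every $l$. Column $l$ of $R$ has norm at most $8^{-2l}/3$. By Lemma 1 and the triangle inequality, the bracket is at most

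$$\sum_{l\ge j+2}8^{-4l-1}+\frac12\Big(\sum_{l\ge j+2}\frac{8^{-2l}}3\Big)^2\le\tfrac128^{-4j-8}.$$

Now apply (9) to the modified instance, together with (7). This gives

$$P_t(\rho)\le G'_\rho(v^0)+\varepsilon^28^{-4j-8},$$

which is strictly smaller than the right-hand side of (17).

Finally, by Lemmas 3(b) and 4, every $k$-sparse vector whose support is not a solution has objective value at least $(1-\delta)F_0>\delta F_0\ge P_t(\rho)$. Hence $P_t(\rho)<P^*(\rho)$. □

### 6.5 Proof of Theorem 3

We reduce from 3-SAT. Replace each clause by the equation stating that the sum of its literals equals one plus the sum of two new Boolean variables. The result is a linear system in $\nu$ Boolean unknowns, where $\nu$ is linear in the number of variables and clauses. It is solvable exactly when the formula is satisfiable.

Split the unknowns into $b$ groups of size at most $\lceil\nu/b\rceil$. For each group, create a block with one column for each assignment to that group. The corresponding column of $A_0$ records the contribution of this assignment to the equations. This produces an equivalent base system $A_0x=a$.

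Now apply (15) and (12) with $t=b+2$, so that $k=3b+6$ and $t=k/3$. Take $\alpha$ to be the sum of the absolute entries of $A$. The instance can be written down in time polynomial in $d$ and $\nu$.

If the formula is satisfiable, then Lemmas 3(a) and 4 give case (a). If it is not, then (15) has no solution, and Lemmas 3(b) and 4 give case (b). The choice $b=\nu$ makes the reduction polynomial, which proves NP-hardness.

For fixed $b$, the input length and the time to construct the instance are $(\nu2^{\nu/b})^{O(1)}$, with an absolute constant in the exponent. Suppose that some algorithm ran in time $f(k)N^{o(k)}$. For any $\gamma>0$, taking $b$ large enough would then decide the formula in time $O(2^{\gamma\nu})$. By the sparsification lemma [10], this contradicts the exponential time hypothesis. □

## References

1. Argyriou, A., Foygel, R., Srebro, N.: Sparse prediction with the $k$-support norm. Adv. Neural Inf. Process. Syst. **25** (2012)
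2. Atamtürk, A., Gómez, A.: Rank-one convexification for sparse regression. arXiv:1901.10334 (2019)
3. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer, Berlin (2006)
4. Bertsimas, D., Pauphilet, J., Van Parys, B.: Sparse regression: scalable algorithms and empirical performance. Stat. Sci. **35**(4), 555–578 (2020)
5. Cifuentes, D., Li, Z.: Solving sparsity constrained PCA, regression, and QCQP via the spartrahedron. arXiv:2603.18215 (2026)
6. Dong, H.: On the exact recovery of sparse signals via conic relaxations. arXiv:1603.04572 (2016)
7. Foster, D., Karloff, H., Thaler, J.: Variable selection is hard. In: Conference on Learning Theory (2015)
8. Gärtner, B., Jaggi, M., Maria, C.: An exponential lower bound on the complexity of regularization paths. J. Comput. Geom. **3**(1), 168–195 (2012)
9. Grigoriev, D.: Complexity of Positivstellensatz proofs for the knapsack. Comput. Complex. **10**(2), 139–154 (2001)
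10. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. **63**(4), 512–530 (2001)
11. Lasserre, J.B.: An explicit exact SDP relaxation for nonlinear 0–1 programs. Lecture Notes in Computer Science **2081**, 293–303 (2001)
12. Laurent, M.: Lower bound for the number of iterations in semidefinite hierarchies for the cut polytope. Math. Oper. Res. **28**(4), 871–883 (2003)
13. Mairal, J., Yu, B.: Complexity analysis of the Lasso regularization path. In: International Conference on Machine Learning (2012)
14. Natarajan, B.K.: Sparse approximate solutions to linear systems. SIAM J. Comput. **24**(2), 227–234 (1995)
15. Pilanci, M., Wainwright, M.J., El Ghaoui, L.: Sparse learning via Boolean relaxations. Math. Program. Ser. B **151**, 63–87 (2015)
16. Raskutti, G., Wainwright, M.J., Yu, B.: Restricted eigenvalue properties for correlated Gaussian designs. J. Mach. Learn. Res. **11**, 2241–2259 (2010)
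17. Sharma, D.: Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887 (2026)
18. Xie, W., Deng, X.: Scalable algorithms for the sparse ridge regression. SIAM J. Optim. **30**(4), 3359–3386 (2020)
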